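# Coupling Langevin chains from a shared seed: dimension-dependent limits of the reflection bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Moreau-Yosida Unadjusted Langevin Algorithm, coupling by reflection, grand coupling, correlated sampling, lower bounds

**AMS subject classification (2020):** primary 65C05, 60J05; secondary 60G42, 60J65, 68Q11

### Abstract

The convergence analysis of the Moreau-Yosida Unadjusted Langevin Algorithm rests on coupling by reflection. For a convex potential, this coupling merges two chains started at distance $r$ by time $T$, except with probability $O(r/\sqrt T)$, in every dimension. It requires one chain to know the position of the other. We show that two runs which only share a stream of random seeds, revealed step by step, cannot achieve this bound.

For a Gaussian target in dimension $d\ge2$, with $T$ at most half the relaxation time and stepsize at most $T/d$, the optimal worst-case probability of disagreement is of order $\min(1,r\sqrt{d/T})$. The worst-case probability of agreement is exponentially small in $r\sqrt{d/T}$. Agreement with probability $1/2$ at distance $\sqrt T/20$ takes $\Theta(d)$ bits of communication between steps, as $d\to\infty$. When the runs differ in their data, the same bounds hold with $T$ the relaxation time, for all runs of duration at least $T$. We give matching constructions for all smooth convex potentials (strongly convex, if the data vary), up to a logarithm in the probability of disagreement.

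## 1 Introduction

Consider a posterior density on $\mathbb R^d$ proportional to $\mathrm e^{-f-g}$, where $f$ is convex with $L_f$-Lipschitz gradient and $g$ is proper, convex and lower semi-continuous. The Moreau-Yosida Unadjusted Langevin Algorithm (MYULA) of Durmus et al. [2016] replaces $g$ by its Moreau envelope $g^\lambda$, sets $V=f+g^\lambda$, and iterates

$$X_j=X_{j-1}-\gamma\nabla V(X_{j-1})+\sqrt{2\gamma}\,Z_j\ ,\tag{1}$$

with independent standard Gaussian vectors $Z_j$. We work under the following condition, in which one can take $L=L_f+\lambda^{-1}$.

**H1.** *The function $V$ is convex, $\nabla V$ is $L$-Lipschitz, and $0<\gamma\le1/L$.*

The ergodic estimates of Durmus et al. [2016, Section 7] all start from their Proposition 7, a bound due to Lindvall and Rogers [1986]. Two diffusions with the same monotone drift, started at distance $r$ and coupled by reflection, are still apart at time $T$ with probability $O(r/\sqrt T)$. This bound involves neither $d$ nor $\lambda$.

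The reflection is built for one given pair of chains. Several uses of coupling need a single rule that serves all chains at once. Coupling from the past [Propp and Wilson, 1996] writes (1) as an iteration of random maps. Replicability [Impagliazzo et al., 2022] asks that two users who run the same program with the same seed, on slightly different data, obtain the same output. We ask whether the dimension-free bound can be strengthened to hold under such a rule.

Earlier results lose only constant factors. In dimension one, the coalescing flow of Arratia [1979] is slower than reflection by a factor $2$. Li and Anantharam [2019] construct a grand coupling of one-dimensional Brownian motions that is asymptotically maximal for every pair, and show that a uniform factor $1.0025$ in time is not attainable. In any dimension, correlated sampling [Kleinberg and Tardos, 2002, Angel and Spinka, 2019] couples a whole family of laws so that each pair disagrees with probability at most twice its total variation distance. Phan et al. [2026] use such Poisson constructions to couple several Metropolis-Hastings chains.

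Two kinds of obstruction are also known. Markovian couplings of a single pair can be inefficient, for instance for kinetic Langevin dynamics [Bou-Rabee et al., 2026]. This does not occur for Brownian motion, where reflection is maximal. Also, isotropic Sobolev flows do not coalesce in high dimension [Le Jan and Raimond, 2002]. That result concerns one parametric family, and products of Arratia flows do coalesce. We know of no earlier lower bound that grows with $d$ and covers all co-adapted grand couplings of Euclidean Brownian motions.

We prove such a bound, and it has the right order. For Gaussian targets, in the time ranges of Theorem 2, the best step-by-step rule has worst-case probability of disagreement of order

$$\min\Big\{1,\ \frac{r}{\sqrt{T/d+\gamma}}\Big\}\ .$$

Working step by step costs only a constant, and so does using one rule for all inputs. The two requirements together cost a factor $\sqrt d$ when $\gamma\le T/d$. Stepsizes of order $1/d$ are those prescribed in Durmus et al. [2016, Table 2]. The lower bound concerns exact agreement of two runs, and does not affect the mixing time of a single chain.

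Section 2 defines the coupling protocols. Section 3 states the results, and Section 4 applies them to denoising. Section 5 proves the pairwise bound. Section 6 proves the lower bound, for general sub-Gaussian martingales, by means of a decoupling inequality for operator fields. Section 7 gives the constructions.

### Notations and Conventions

We write $|\cdot|$ for the norm of $\mathbb R^d$ or of a real Hilbert space, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert-Schmidt norm. The closed ball is $\mathrm B(x,R)$, and $\Phi$ is the standard normal distribution function. We set $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $U_{0:j}=(U_0,\dots,U_j)$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. No constant has been optimized.

## 2 Couplings of MYULA from a shared seed

Fix a number of steps $k\ge1$. A run of (1) depends on an input $\theta\in\mathbb R^d$ in one of two ways, each with its own time scale $T$.

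**(S)** *Starting point.* We set $X_0=\theta$ and $T=\gamma k$.

**(D)** *Data.* The function $V$ is $m$-strongly convex with $m>0$. We replace $V$ in (1) by $V-m\langle\theta,\cdot\rangle$, and set $X_0=0$ and $T=1/m$.

In both cases, two runs that know each other can be merged with a dimension-free probability.

**Proposition 1.** *Assume **H1**, and (S) or (D). The chains with inputs $\theta$ and $\theta'$, coupled by reflection as in Section 5, satisfy*

$$\mathbb P(X_k\ne X_k')\le2|\theta-\theta'|/\sqrt T\ .$$

*Proof.* See Section 5. □

Bounds of this kind are known; see Durmus and Moulines [2019] for (S), and Eberle and Zimmer [2019] and Durmus et al. [2024] for (D).

We now limit what each run knows. The *seeds* $U_0,\dots,U_k$ are random elements of standard Borel spaces, and $\mathcal F_j=\sigma(U_{0:j})$.

**Definition.** Let $b\ge0$ be an integer. A *$b$-bit protocol* consists of seeds and of jointly measurable maps giving, for $1\le j\le k$, a message and two noise vectors

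$$\tau_j=\tau_j(\theta,\theta',U_{0:j-1})\in\mathbb N\ ,\qquad Z_j=F_j(\theta,\tau_{1:j},U_{0:j})\ ,\qquad Z_j'=F_j'(\theta',\tau_{1:j},U_{0:j})\ ,$$

such that:

(i) for each value of the seeds, $\tau_{1:k}$ takes at most $2^b$ values as $(\theta,\theta')$ varies;

(ii) for all $\theta,\theta'$ and $j$, each of $Z_j$ and $Z_j'$ is standard Gaussian conditionally on $\mathcal F_{j-1}$.

The chain $X$ has input $\theta$ and is driven by $(Z_j)$. The chain $X'$ has input $\theta'$ and is driven by $(Z_j')$.

Condition (ii) says that the coupling is co-adapted: each step uses fresh noise. The messages may come from a referee who sees both inputs, but $\tau_j$ is sent before $U_j$ is revealed. Memory and computation are unrestricted, and private randomness can be included in the seeds. Every representation of (1) as an iteration of independent measurable random maps is a $0$-bit protocol.

The quantity of interest is

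$$p_b(r)=\inf_{b\text{-bit protocols}}\ \sup_{|\theta-\theta'|\le r}\mathbb P(X_k\ne X'_k)\ .$$

Our lower bounds also hold on average. A *random $r$-pair* is a pair $(\theta,\theta+re)$, where $\theta\sim N(\theta_0,s^2\mathrm I_d)$ for some $\theta_0$ and some $s\ge r$, the vector $e$ is uniform on the unit sphere, and $\theta$, $e$ and the seeds are independent.

## 3 Main results

For $r>0$, put

$$u=\frac r{\sqrt{T/d+\gamma}}\ ,\qquad v=r\sqrt{\frac dT}\ .\tag{2}$$

If $\gamma\le T/d$, then $v/\sqrt2\le u\le v$. The lower bound already holds for the simplest target.

**H2.** *We have $d\ge2$ and $V(x)=m|x|^2/2$ with $0<\gamma m<1$. In case (S), $\gamma km\le1/2$. In case (D), $\gamma km\ge1$.*

This potential is of the form $f+g^\lambda$, since the Moreau envelope of $\mu|x|^2/2$ is $\mu|x|^2/(2+2\lambda\mu)$. It satisfies **H1** with $L=m$.

**Theorem 2.** *Assume **H2**, and (S) or (D).*

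*(a) For every $b$-bit protocol whose inputs form a random $r$-pair,*

$$\mathbb P(X_k=X_k')\le8\exp\Big(-10^{-9}\frac{u^2}{u+b}\Big)\ .$$

*(b) For all $r>0$, $p_0(r)\ge c\min(1,u)$.*

*Proof.* See Section 6.3. □

In case (D), these bounds do not depend on $k$, so longer runs do not remove the obstruction. The next result shows that other convex potentials cannot be much worse than the quadratic one.

**Theorem 3.** *Assume **H1**, and (S) or (D). Let $r>0$.*

*(a) We have $p_0(r)\le Cu\log(2+1/u)$.*

*(b) If $V(x)=\sum_iV_i(x_i)$, then $p_0(r)\le5u$. For such $V$, in case (S), we also have $1-p_0(r)\ge\exp\{-v/2-r^2/(8T)\}$.*

*(c) If $r\le\sqrt T/20$ and $b\ge600v^2+11$, then $p_b(r)\le1/2$. One message, sent by the first run to the second before the first step, is enough.*

*Proof.* See Section 7. □

We do not know whether the logarithm in (a) is needed for non-separable potentials. The protocols are not claimed to be computationally efficient.

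**Corollary 4.** *Assume **H2**, and (S) or (D).*

*(a) For all $r>0$, $p_0(r)\asymp\min(1,u)$.*

*(b) There is a universal $C_0$ with the following property. If $\gamma\le T/d$ and $C_0\sqrt{T/d}\le r\le\sqrt T/20$, then the least $b$ with $p_b(r)\le1/2$ is of order $dr^2/T$.*

*Proof.* Part (a) combines Theorems 2(b) and 3(b). If $p_b(r)\le1/2$, Theorem 2(a) gives $u+b\ge cu^2$. Since $u\asymp v\ge C_0$, this forces $b\ge c'v^2$ when $C_0$ is large enough. Theorem 3(c) gives the converse. □

In case (S), part (a) shows that $d$ steps achieve no more than a single step, up to a constant factor. Table 1 compares the three kinds of coupling. Its second line follows from Proposition 1 and from Lemma 10 below, applied to the laws of $X_k$.

| Step by step | One rule for all inputs | Optimal probability of disagreement |
|---|---|---|
| yes | no | $\le2r/\sqrt T$ |
| no | yes | $\le4r/\sqrt T$ |
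| yes | yes | $\asymp\min(1,r\sqrt{d/T})$ |

Table 1: Inputs at distance at most $r$, under **H2** and $\gamma\le T/d$.

The obstruction is not caused by the discretization. The next statement treats the setting of Durmus et al. [2016, Proposition 7] with zero drift.

**Theorem 5.** *Let $d\ge2$ and $r,t>0$. Let $(B^x)_{x\in\mathbb R^d}$ be Brownian motions with respect to one filtration $(\mathcal G_s)$, with $B^x_0=x$. Assume that $(x,\omega)\mapsto B^x_s(\omega)$ is $\mathcal B(\mathbb R^d)\otimes\mathcal G_s$-measurable for each $s$. Then*

$$\inf_{|x-y|=r}\mathbb P(B_t^x=B_t^y)\le8\exp\big(-10^{-8}\,r\sqrt{d/t}\big)\ .$$

*If $r\le\sqrt{dt}$, independent Arratia flows in the $d$ coordinates give $\mathbb P(B^x_t=B^y_t)\ge\exp(-r\sqrt{d/t})$ whenever $|x-y|\le r$.*

*Proof.* See Sections 6.3 and 7.2. □

## 4 Illustration: reproducing a denoised image

Suppose that an image is observed in white Gaussian noise of variance $1/m$, and let $\theta$ be the observation. The MYULA potential is then $m|x-\theta|^2/2+g^\lambda(x)$. Up to an additive constant, this is case (D) with $V=m|\cdot|^2/2+g^\lambda$. For $\gamma\le(m+\lambda^{-1})^{-1}$, Proposition 1 and Theorem 3(a),(c) therefore apply to every convex prior, including total variation.

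Now let $g$ be the convex indicator of $[-R,R]^d$, with $d\ge2$. Its envelope vanishes on the cube. Hence the two chains coincide with the Gaussian chains driven by the same noise for as long as the latter stay in the cube. For $k\ge1/(\gamma m)$, Theorem 2(a) thus holds with an additional term $\varepsilon_R$, the sum of the two exit probabilities by step $k$. This term does not depend on the protocol, and it tends to $0$ as $R\to\infty$.

Take in addition $\gamma\le1/(md)$, and a random $r$-pair of observations with $r=d^{-1/4}m^{-1/2}$. Given the observations, the two outputs have laws within $2d^{-1/4}$ in total variation. Yet under every $0$-bit protocol they are equal with probability at most $8\exp(-cd^{1/4})+\varepsilon_R$.

## 5 Proof of Proposition 1

At step $j$, let $y$ and $y'$ be the positions of the two chains after the gradient step and before the noise is added. Write $Z_j=W_1$, where $(W_s)_{s\le1}$ is a Brownian motion conditionally on the past. Let $W'$ be the reflection of $W$ in $(y-y')^\perp$ until $y+\sqrt{2\gamma}W$ and $y'+\sqrt{2\gamma}W'$ meet, and let it have the increments of $W$ afterwards. Then $W'$ is also a Brownian motion conditionally on the past. We put $Z'_j=W'_1$.

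Let $D_j=|X_j-X'_j|$ and $r=|\theta-\theta'|$. For $z\ge0$, set

$$h_0(z)=\mathbb 1_{z>0}\ ,\qquad h_t(z)=2\Phi\big(z/(2\sqrt t)\big)-1\quad(t>0)\ .$$

This is the probability that a Brownian motion with variance $4$ per unit time, started at $z$, has not reached $0$ by time $t$. The Markov property gives

$$\mathbb E[h_t(D_j)\mid\text{past}]=h_{t+2\gamma}(|y-y'|)\ .\tag{3}$$

For $t>0$, the function $h_t$ is increasing and $(2\pi t)^{-1/2}$-Lipschitz. It also satisfies $h_t(\rho z)=h_{t/\rho^2}(z)$.

In case (S), the map $\mathrm{Id}-\gamma\nabla V$ is nonexpansive, so $|y-y'|\le D_{j-1}$. Iterating (3) yields

$$\mathbb P(D_k>0)\le h_{2T}(r)\le r/\sqrt{4\pi T}\ .\tag{4}$$

In case (D), we have $D_0=0$ and

$$|y-y'|\le(1-\gamma m)D_{j-1}+\gamma mr\ .\tag{5}$$

Let $\rho=\mathrm e^{-\gamma m}\ge1-\gamma m$. Define $t_k=0$ and $t_{j-1}=(t_j+2\gamma)/\rho^2$. By (3) and (5),

$$\mathbb Eh_{t_j}(D_j)\le\mathbb Eh_{t_{j-1}}(D_{j-1})+\gamma mr\{2\pi(t_j+2\gamma)\}^{-1/2}\ .$$

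The arithmetic-geometric mean inequality gives $t_{k-i}+2\gamma=2\gamma\sum_{l=0}^i\rho^{-2l}\ge2\gamma(i+1)\rho^{-i}$. Since $\gamma m\le1$,

$$\mathbb P(D_k>0)\le mr\sqrt{\frac\gamma{4\pi}}\sum_{i\ge0}\frac{\rho^{i/2}}{\sqrt{i+1}}\le mr\sqrt{\frac{\mathrm e\gamma}{4\pi}}\int_0^\infty\frac{\mathrm e^{-\gamma ms/2}}{\sqrt s}\,\mathrm ds=r\sqrt{\frac{\mathrm em}2}\le\frac{2r}{\sqrt T}\ .\qquad\square$$

## 6 Quantitative lower bounds for couplings of martingales

In this section the noise need not be Gaussian. We call the inputs $x,x'$ and the noise vectors $\xi_j,\xi_j'$. Condition (ii) in the definition of a protocol is replaced by the following one.

**G1.** *There are constants $\sigma_1,\dots,\sigma_k>0$ such that, for all inputs, all $j$ and all $a\in\mathbb R^d$,*

$$\mathbb E[\mathrm e^{\langle a,\xi_j\rangle}\mid\mathcal F_{j-1}]\le\mathrm e^{\sigma_j^2|a|^2/2}\ ,$$

*and likewise for $\xi_j'$.*

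In particular, $\xi_j$ and $\xi_j'$ are conditionally centered, with conditional covariance at most $\sigma_j^2\mathrm I_d$. Set

$$\Gamma=\sum_{j=1}^k\sigma_j^2\ ,\qquad\sigma=\max_j\sigma_j\ ,\qquad\Lambda=\Gamma+d\sigma^2\ ,$$

$$\eta_j=\xi_j'-\xi_j\ ,\qquad M_j=x'-x+\sum_{i\le j}\eta_i\ .$$

**Theorem 6.** *Let $d\ge2$ and $w=r\sqrt{d/\Lambda}$. For every $b$-bit protocol satisfying **G1** whose inputs form a random $r$-pair,*

$$\mathbb P(M_k=0)\le8\exp\Big(-10^{-8}\frac{w^2}{w+b}\Big)\ .$$

The proof compares two quadratic variations. To reach $0$, the martingale $M$ needs quadratic variation of order $r^2$ in the direction of $x'-x$. On the same event, its total quadratic variation is typically at most of order $\Lambda$. Reflection puts all the variation in the useful direction. Section 6.1 shows that runs which do not know this direction can put only about $\Lambda/d$ there.

### 6.1 A decoupling inequality

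Let $\mathsf H$ be a separable Hilbert space. We first record a standard concentration bound.

**Lemma 7.** *Let $J:\mathbb R^d\to\mathsf H$ be linear, with $\|J\|\le2$ and $\|J\|_{\rm HS}^2\le4\ell$. Let $z$ be uniform on a centered sphere of radius at most $1$ in a subspace of dimension $n\ge d/2$. Then*

$$\mathbb P\big(|Jz|>12\sqrt{\ell/d}\big)\le\mathrm e^{-4\ell}\ .$$

*Proof.* We may assume that the radius is $1$. Let $G$ be standard Gaussian in the subspace, and let $\mu_i\le4$ be the squared singular values of the restriction of $J$. Jensen's inequality in the variable $|G|^2$ and the bound $(1-t)^{-1/2}\le\mathrm e^t$ on $[0,1/2]$ give

$$\mathbb E\mathrm e^{n|Jz|^2/16}\le\mathbb E\mathrm e^{|JG|^2/16}=\prod_i(1-\mu_i/8)^{-1/2}\le\mathrm e^{\ell/2}\ .$$

On the event in question, $n|Jz|^2/16>9\ell/2$. Markov's inequality finishes the proof. □

In the next statement, the operator $\Delta$ depends on $e$ through a field with no regularity. The conclusion is nevertheless the one that would hold if $\Delta$ and $e$ were independent.

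**Proposition 8.** *Let $d\ge2$. Let $A$ and $A'$ be measurable maps from $\mathbb R^d$ to the linear operators $\mathbb R^d\to\mathsf H$ of norm at most $1$. Let $(X,X+re)$ be a random $r$-pair, and put $\Delta=A'(X+re)-A(X)$. Then, for all $\ell\ge1$,*

$$\mathbb P\big(\|\Delta\|_{\rm HS}^2\le\ell\ ,\ |\Delta e|^2\ge10^5\ell/d\big)\le2\mathrm e^{-\ell}\ .$$

*Proof.* Put $\varepsilon=12\sqrt{\ell/d}$.

*Step 1: reduction to isometries.* For a contraction $S$, define the isometry

$$\hat S=2^{-1/2}\big(S,\ (2\mathrm I_d-S^*S)^{1/2}\big):\mathbb R^d\to\mathsf H\oplus\mathbb R^d\ .$$

Let $K_1,K_2\succeq\mathrm I_d$ be symmetric, with orthonormal eigenbases $(\phi_i)$, $(\psi_j)$ and eigenvalues $(\alpha_i)$, $(\beta_j)$. Then

$$\langle\phi_i,(K_1^{1/2}-K_2^{1/2})\psi_j\rangle=\frac{\langle\phi_i,(K_1-K_2)\psi_j\rangle}{\sqrt{\alpha_i}+\sqrt{\beta_j}}\ ,$$

so $\|K_1^{1/2}-K_2^{1/2}\|_{\rm HS}\le\frac12\|K_1-K_2\|_{\rm HS}$. For contractions $S,S'$ we also have $\|S^*S-S'^*S'\|_{\rm HS}\le2\|S-S'\|_{\rm HS}$. Therefore

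$$\|\hat S-\hat S'\|_{\rm HS}\le\|S-S'\|_{\rm HS}\ ,\qquad|(\hat S-\hat S')e|^2\ge\tfrac12|(S-S')e|^2\ .$$

Since $2(18\varepsilon)^2<10^5\ell/d$, it suffices to treat isometry-valued $A,A'$ and to prove that

$$p:=\mathbb P\big(\|\Delta\|_{\rm HS}^2\le\ell\ ,\ |\Delta e|>18\varepsilon\big)\le2\mathrm e^{-\ell}\ .\tag{6}$$

*Step 2: a three-point identity.* Let $a,a'$ be independent uniform unit vectors, independent of $X$. Let $\mathcal E$ be the event that the two conditions in (6) hold both for $e=a$ and for $e=a'$. Conditioning on $X$ and using Jensen's inequality gives $\mathbb P(\mathcal E)\ge p^2$. Define

$$S_0=A(X)\ ,\quad S_1=A'(X+ra)\ ,\quad S_2=A'(X+ra')\ ,$$

$$P=S_1-S_0\ ,\quad Q=S_2-S_0\ ,\quad D=S_1-S_2\ ,$$

$$z=\tfrac12(a+a')\ ,\quad h=\tfrac12(a-a')\ ,\quad N_1=Pa\ ,\quad N_2=Qa'\ ,\quad N=Dh\ .$$

Since $D=P-Q$,

$$N_1=N+Dz+Qa\ ,\qquad N_2=N-Dz+Pa'\ .\tag{7}$$

Consider the bilinear form $K(y,y')=\langle S_1y,S_2y'\rangle-\langle y,y'\rangle$. Because $S_1$ and $S_2$ are isometries,

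$$K(y,y')=\langle Dy,S_2y'\rangle=-\langle S_1y,Dy'\rangle\ ,\qquad K(y,y)=-\tfrac12|Dy|^2\ .$$

We compute $K(a,a')$ in two ways. First we substitute $S_1a=S_0a+N_1$ and $S_2a'=S_0a'+N_2$. Then we expand $K(z+h,z-h)$. This gives

$$\langle N_1,N_2\rangle+\langle N_1,S_0a'\rangle+\langle N_2,S_0a\rangle=\tfrac12|N|^2-\tfrac12|Dz|^2+\langle N,(S_1+S_2)z\rangle\ .\tag{8}$$

*Step 3: six inequalities that exclude $\mathcal E$.* Suppose that

$$|Pa'|\le\varepsilon\ ,\qquad|\langle N_1,S_0a'\rangle|\le\varepsilon|N_1|\ ,\tag{9}$$

$$|Qa|\le\varepsilon\ ,\qquad|\langle N_2,S_0a\rangle|\le\varepsilon|N_2|\ ,\tag{10}$$

$$|Dz|\le\varepsilon\ ,\qquad|\langle N,(S_1+S_2)z\rangle|\le\varepsilon|N|\ .\tag{11}$$

By (7), $N_1$ and $N_2$ are within $2\varepsilon$ of $N$. Together with (8), this yields

$$|N|^2-4\varepsilon|N|-4\varepsilon^2\le\langle N_1,N_2\rangle\le\tfrac12|N|^2+3\varepsilon|N|+4\varepsilon^2\ .$$

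Thus $|N|^2\le14\varepsilon|N|+16\varepsilon^2$. It follows that $|N|\le16\varepsilon$ and $|N_1|\le18\varepsilon$. On $\mathcal E$, one of the inequalities (9)–(11) must therefore fail.

*Step 4: probability of failure.* The operators $P,Q,D$ have norm at most $2$. On $\mathcal E$, their squared Hilbert-Schmidt norms are at most $4\ell$. After division by $|N_1|$, $|N_2|$ or $|N|$, the second inequality on each line concerns a linear form of norm at most $2$. It holds trivially if the divisor vanishes. As $\ell\ge1$, Lemma 7 applies to these forms.

The objects $P,N_1,S_0$ are functions of $(X,a)$, which is independent of $a'$. By Lemma 7, the probability that $\|P\|_{\rm HS}^2\le4\ell$ and (9) fails is at most $2\mathrm e^{-4\ell}$. The same holds for $Q$ and (10).

For (11), put $Y=X+rz$. Then $S_1=A'(Y+rh)$ and $S_2=A'(Y-rh)$, so $D$, $N$ and $S_1+S_2$ are functions of $(Y,h)$. By orthogonal invariance, conditionally on $h$ the vector $z$ is uniform on a sphere of radius at most $1$ in $h^\perp$. This subspace has dimension $d-1\ge d/2$.

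Let $\mathbb P_0$ be the law of $(X,z,h)$, regarded as an alternative law for $(Y,z,h)$. Under $\mathbb P_0$, the variable $Y$ is independent of $(z,h)$. Lemma 7 then bounds by $2\mathrm e^{-4\ell}$ the $\mathbb P_0$-probability that $\|D\|^2_{\rm HS}\le4\ell$ and (11) fails.

The true law of $(Y,z,h)$ is obtained from $\mathbb P_0$ by shifting a Gaussian vector of covariance $s^2\mathrm I_d$ by $rz$. Its density with respect to $\mathbb P_0$ has second moment $\mathbb E\exp(r^2|z|^2/s^2)\le\mathrm e$. By the Cauchy-Schwarz inequality, the true probability of the same event is at most $\sqrt{2\mathrm e}\,\mathrm e^{-2\ell}$. Altogether,

$$p^2\le\mathbb P(\mathcal E)\le4\mathrm e^{-4\ell}+\sqrt{2\mathrm e}\,\mathrm e^{-2\ell}\le4\mathrm e^{-2\ell}\ ,$$

which proves (6). □

### 6.2 Proof of Theorem 6

For an adapted sequence $(\zeta_j)$ of scalars or vectors, write

$$\mathcal Q(\zeta)=\sum_{j=1}^k\Big(|\zeta_j|^2+\mathbb E\big[|\zeta_j|^2\mid\mathcal F_{j-1}\big]\Big)\ .$$

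Part (b) of the next lemma is the self-normalized inequality of Bercu and Touati [2008], whose short proof we recall.

**Lemma 9.** *Assume **G1**. Fix inputs $x$ and $x'=x+re$ with $|e|=1$, and let $q\ge1$.*

*(a) $\mathbb P(M_k=0,\ \mathcal Q(\eta)>54q\Lambda)\le3\mathrm e^{-q}$.*

*(b) $\mathbb P(M_k=0,\ \mathcal Q(\langle e,\eta\rangle)\le r^2/(2q))\le\mathrm e^{-q}$.*

*(c) If $q\le d$, then $\mathbb P(\sup_{|a|=1}\mathcal Q(\langle a,\xi\rangle)>54\Lambda)\le\mathrm e^{-q}$, and likewise for $\xi'$.*

*Proof.* (a) By the Cauchy-Schwarz inequality, $\eta_j$ satisfies the bound in **G1** with $2\sigma_j$ in place of $\sigma_j$. Hence, for predictable vectors $a_j$ with $|a_j|\le1$ and for $t>0$,

$$\mathbb P\Big(\sum_j\langle a_j,\eta_j\rangle\ge t\Big)\le\mathrm e^{-t^2/(8\Gamma)}\ .\tag{12}$$

Let $R^2=8\Gamma q$, and let $\kappa$ be the first $j\ge0$ with $|M_j|\ge R$. Apply (12) with $t=R$ and $a_j=-\mathbb 1_{j>\kappa}M_\kappa/|M_\kappa|$. This shows that $\mathbb P(M_k=0,\ \kappa<k)\le\mathrm e^{-q}$.

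On the event $\{M_k=0,\ \kappa\ge k\}$, expanding $|M_k|^2$ gives

$$\sum_j|\eta_j|^2=-r^2-2\sum_j\mathbb 1_{|M_{j-1}|<R}\langle M_{j-1},\eta_j\rangle\ .$$

By (12), the right side exceeds $2R^2$ with probability at most $\mathrm e^{-q}$. Writing $Y_j=|\eta_j|^2$, we obtain

$$\mathbb P\Big(M_k=0,\ \sum_jY_j>16\Gamma q\Big)\le2\mathrm e^{-q}\ .\tag{13}$$

It remains to control the conditional expectations. Integrating the sub-Gaussian bound against a Gaussian vector gives $\mathbb E[\exp(Y_j/(16\sigma_j^2))\mid\mathcal F_{j-1}]\le2^{d/2}$. Let $\beta=8d\sigma^2$. Since $t_+\le\mathrm e^{t-1}$,

$$\mathbb E[(Y_j-\beta)_+\mid\mathcal F_{j-1}]\le16\sigma_j^2\,\mathrm e^{-1}\,2^{d/2}\mathrm e^{-d/2}\le6\sigma_j^2\ .$$

Since $\mathrm e^{-t}\le1-\frac12\min(t,1)$ for $t\ge0$, the process

$$\exp\Big(\beta^{-1}\sum_{i\le j}\big\{\tfrac12\mathbb E[\min(Y_i,\beta)\mid\mathcal F_{i-1}]-Y_i\big\}\Big)$$

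is a supermartingale. Outside an event of probability $\mathrm e^{-q}$, we therefore have

$$\sum_j\mathbb E[Y_j\mid\mathcal F_{j-1}]\le2\sum_jY_j+2\beta q+6\Gamma\ .$$

Together with (13) this proves (a), because $48\Gamma q+16d\sigma^2q+6\Gamma\le54q\Lambda$.

(b) For all real $y$, we have $\mathrm e^{y-y^2/2}\le1+y+y^2/2$. The variables $n_j=\langle e,\eta_j\rangle$ are conditionally centered. Successive conditioning gives, for all real $t$,

$$\mathbb E\exp\Big(-t\sum_jn_j-\tfrac12t^2\mathcal Q(n)\Big)\le1\ .$$

Take $t=2q/r$. On the event in (b), we have $\sum_jn_j=-r$, so the exponent is at least $q$.

(c) For a unit vector $a$, Gaussian integration gives

$$\mathbb E\big[\mathrm e^{\langle a,\xi_j\rangle^2/(4\sigma^2)}\mid\mathcal F_{j-1}\big]\le\big(1-\sigma_j^2/(2\sigma^2)\big)^{-1/2}\le\mathrm e^{\sigma_j^2/(2\sigma^2)}\ .$$

Thus $\sum_j\langle a,\xi_j\rangle^2\le2\Gamma+4\sigma^2t$ outside an event of probability $\mathrm e^{-t}$. Take $t=q+d\log5$, and use a $1/2$-net of the sphere with at most $5^d$ points. Outside an event of probability $\mathrm e^{-q}$,

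$$\sup_{|a|=1}\sum_j\langle a,\xi_j\rangle^2\le4(2\Gamma+4\sigma^2t)\le8\Gamma+42d\sigma^2\ .$$

The conditional variances add at most $\Gamma$. □

*Proof of Theorem 6.* Denote the inputs by $(X,X+re)$. Put

$$q=10^{-8}\frac{w^2}{w+b}\ ,\qquad\ell=q+b\ .$$

We may assume that $q\ge1$, since the claim is trivial otherwise. As $q\le w$, we have

$$w^2\ge10^8q\ell\ .\tag{14}$$

Suppose first that $\ell>d$. Then $r^2/\Gamma\ge w^2/d\ge10^8q$. Applying (12) conditionally on the inputs, with $a_j=-e$ and $t=r$, gives $\mathbb P(M_k=0)\le\mathrm e^{-q}$. From now on assume that $\ell\le d$.

Fix a value $\mathsf u_{0:k}$ of the seeds. Let $\nu_j$ be the regular conditional law of $U_j$ given $U_{0:j-1}=\mathsf u_{0:j-1}$, and set

$$\mathsf H=\bigoplus_{j=1}^k\big(\mathbb R\oplus L^2(\nu_j)\big)\ .$$

For a transcript $\mathsf t\in\mathbb N^k$ and an input $x$, define $A_{\mathsf t}(x):\mathbb R^d\to\mathsf H$ by

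$$A_{\mathsf t}(x)a=\frac1{\sqrt{54\Lambda}}\Big(\big\langle a,F_j(x,\mathsf t_{1:j},\mathsf u_{0:j})\big\rangle,\ \big\langle a,F_j(x,\mathsf t_{1:j},\mathsf u_{0:j-1},\cdot)\big\rangle\Big)_{j\le k}$$

whenever this formula defines a contraction into $\mathsf H$. Otherwise set $A_{\mathsf t}(x)=0$. Define $A'_{\mathsf t}$ from the maps $F_j'$ in the same way. These fields are measurable in $x$, by Fubini's theorem and the separability of $\mathsf H$.

Let $\Delta_{\mathsf t}=A'_{\mathsf t}(X+re)-A_{\mathsf t}(X)$. Given the seeds, the inputs still form a random $r$-pair, and at most $2^b$ transcripts can occur. Let $\tau$ be the actual transcript. Proposition 8 and a union bound give

$$\mathbb P\big(\|\Delta_\tau\|^2_{\rm HS}\le\ell\ ,\ |\Delta_\tau e|^2\ge10^5\ell/d\big)\le2^b\cdot2\mathrm e^{-\ell}\le2\mathrm e^{-q}\ .\tag{15}$$

Now suppose that $M_k=0$ and that none of the events of Lemma 9 occurs. Those events have total probability at most $6\mathrm e^{-q}$. The messages $\tau_{1:j}$ do not depend on $U_j$, so integration against $\nu_j$ computes the conditional expectations in $\mathcal Q$. By Lemma 9(c), both $A_\tau(X)$ and $A'_\tau(X+re)$ are given by the displayed formula. By parts (a) and (b), and by (14),

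$$\|\Delta_\tau\|_{\rm HS}^2=\frac{\mathcal Q(\eta)}{54\Lambda}\le q\le\ell\ ,\qquad|\Delta_\tau e|^2=\frac{\mathcal Q(\langle e,\eta\rangle)}{54\Lambda}>\frac{w^2}{108\,qd}\ge\frac{10^5\ell}d\ .$$

So the event in (15) occurs. We conclude that $\mathbb P(M_k=0)\le8\mathrm e^{-q}$. □

### 6.3 Application to MYULA and to Brownian motion

*Proof of Theorem 2.* (a) Let $\rho=1-\gamma m$. Solving (1) gives

$$X_k=\alpha\theta+\sum_{j=1}^k\sigma_jZ_j\ ,\qquad\sigma_j=\rho^{k-j}\sqrt{2\gamma}\ ,$$

where $\alpha=\rho^k$ in case (S) and $\alpha=1-\rho^k$ in case (D). By **H2**, $\alpha\ge1/2$ in both cases. Moreover $\sigma^2=2\gamma$ and $\Gamma\le2\min(\gamma k,1/m)\le2T$.

The pair $(\alpha\theta,\alpha\theta')$ is a random $\alpha r$-pair. The vectors $\xi_j=\sigma_jZ_j$ and $\xi'_j=\sigma_jZ_j'$ satisfy **G1**. Theorem 6 therefore applies, with

$$w\ge\frac r2\sqrt{\frac d{2T+2d\gamma}}\ge\frac u3\ .$$

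The function $w\mapsto w^2/(w+b)$ is increasing, so $w^2/(w+b)\ge u^2/(9(u+b))$.

(b) Consider a $0$-bit protocol that disagrees with probability at most $p$ on all inputs at distance at most $r$. Each run then depends only on its own input and on the seeds. Let $u_*=10^9\log16$, and let $n$ be the least odd integer with $nu\ge u_*$. By (a), some inputs at distance $nr$ lead to disagreement with probability at least $1/2$.

Divide the segment between these inputs into $n$ equal parts. Assign the $n+1$ endpoints alternately to the first and to the second run, all with the same seeds. If the two extreme outputs differ, then two consecutive outputs differ. Hence $np\ge1/2$. Since $n\le u_*/u+2$, we get $p\ge\min(1,u)/(2u_*+4)$. □

*Proof of the first bound in Theorem 5.* Fix $k$, and let $s_j=jt/k$. A measurable map on a product space with values in $\mathbb R^d$ remains measurable when the second $\sigma$-field is replaced by a suitable countably generated one. Hence there is a real $\mathcal G_{s_j}$-measurable variable $U_j$ such that $B^x_{s_j}$ is a measurable function of $(x,U_j)$.

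The increments $B^x_{s_j}-B^x_{s_{j-1}}$ then form a $0$-bit protocol satisfying **G1** with $\sigma_j^2=t/k$. Apply Theorem 6 with $\Lambda=t(1+d/k)$, and let $k\to\infty$. □

## 7 Construction of protocols

We use the following form of correlated sampling.

**Lemma 10** ([Angel and Spinka, 2019, Proposition 4]). *Let $(\mu_y)$ be probability measures on $\mathbb R^d$ with jointly measurable Lebesgue densities. There are variables $Y_y\sim\mu_y$, measurable functions of $y$ and of one Poisson process, such that for all $y,y'$,*

$$\mathbb P(Y_y\ne Y_{y'})\le2d_{\rm TV}(\mu_y,\mu_{y'})\ .$$

In their construction, $Y_y$ is the location of the first Poisson point to fall under the graph of the density of $\mu_y$. This gives the stated measurability.

A first protocol follows at once. Drive both chains by the same noise for $k-1$ steps. By nonexpansiveness in case (S), and by (5) in case (D), the means of their last transitions are at distance at most $r$. Perform the last transition by Lemma 10, with the Poisson process as $U_k$. The two Gaussian laws are within $r/\sqrt{4\pi\gamma}$ in total variation, so

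$$p_0(r)\le r/\sqrt\gamma\ .\tag{16}$$

By (2), we also have

$$\min(v,r/\sqrt\gamma)\le\sqrt2\,u\ .\tag{17}$$

### 7.1 Proof of Theorem 3(a)

The function $t\mapsto t\log(2+1/t)$ is increasing. By (16) and (17), it suffices to prove that $p_0(r)\le Cv\log(2+1/v)$ for $v<1$. We couple by reflection along a random tree of reference inputs. The tree combines the ball partitions of Charikar et al. [1998] with the hierarchical scheme of Bartal [1996].

Let $n=\lceil\log_2(1/v)\rceil$ and $R_i=2^ir\sqrt d$ for $0\le i\le n$. Let $\omega_d$ be the volume of the unit ball. The uniform laws on two balls of radius $R$, with centers at distance at most $r$, are within

$$\frac{r\,\omega_{d-1}}{R\,\omega_d}\le\frac{r\sqrt d}{2R}$$

in total variation. By Lemma 10, the seed $U_0$ can therefore provide points $c_i(\theta)\in\mathrm B(\theta,R_i)$ such that

$$\mathbb P\big(c_i(\theta)\ne c_i(\theta')\big)\le2^{-i}\qquad\text{whenever }|\theta-\theta'|\le r\ .$$

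Put $c_{-1}(\theta)=\theta$. Then $|c_i(\theta)-c_{i-1}(\theta)|\le2R_i$ for $0\le i\le n$.

Let $U_1,\dots,U_k$ be independent Brownian paths on $[0,1]$. The run with input $\theta$ simulates $n+2$ chains, with inputs $c_n(\theta),\dots,c_{-1}(\theta)$. The chain of level $n$ is driven by the seeds. The chain of level $i-1$ is driven by the reflection of the path that drives level $i$, as in Section 5. Each of these paths is Brownian conditionally on the past. The output is the chain of level $-1$, so this is a $0$-bit protocol.

Let $0<|\theta-\theta'|\le r$, and let $I$ be the largest index with $c_I(\theta)\ne c_I(\theta')$. If $I<n$, the two runs have the same chain at level $I+1$. We apply Proposition 1 to each pair of consecutive levels from $I+1$ downwards, in both runs. On $\{I<n\}$, this gives

$$\mathbb P(X_k\ne X_k'\mid U_0)\le2\sum_{i=0}^{I+1}\frac{4R_i}{\sqrt T}\le32\cdot2^Iv\ .$$

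Since $\mathbb P(I=i)\le2^{-i}$,

$$\mathbb P(X_k\ne X_k')\le2^{-n}+32(n+1)v\le(32n+33)v\le Cv\log(2+1/v)\ .\qquad\square$$

### 7.2 Proof of Theorem 3(b)

In the flow of Arratia [1979], one-dimensional Brownian motions start from every point. Any two of them move independently until they meet, and together afterwards. We take the version that is nondecreasing and right-continuous in the starting point, which is jointly measurable.

Let each seed $U_j$ consist of $d$ independent flows. After the gradient step, each run moves its $i$th coordinate along the $i$th flow for a time $2\gamma$. This is a $0$-bit protocol. Since $V$ is separable, the $d$ pairs of coordinates evolve independently.

The argument of Section 5 applies to each coordinate. The only change is that the difference has variance $2$ per unit time instead of $4$, so $h_t$ becomes $h_{t/2}$. Let $\delta=\theta-\theta'$, with $|\delta|\le r$. A union bound gives

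$$\mathbb P(X_k\ne X'_k)\le2\sqrt2\,\sum_i|\delta_i|/\sqrt T\le3v\ .$$

With (16) and (17), this yields $p_0(r)\le5u$.

For $z\ge0$ and a standard normal variable $G$, Jensen's inequality gives

$$2\Phi(-z)=\mathrm e^{-z^2/2}\,\mathbb E\mathrm e^{-z|G|}\ge\mathrm e^{-z-z^2/2}\ .$$

In case (S), the analogue of (4) and independence therefore give

$$\mathbb P(X_k=X_k')\ge\prod_i2\Phi\Big(-\frac{|\delta_i|}{2\sqrt T}\Big)\ge\exp\Big(-\frac v2-\frac{r^2}{8T}\Big)\ .\qquad\square$$

For Brownian motions at time $t$, the same computation gives

$$\mathbb P(B^x_t=B^y_t)=\prod_i2\Phi\Big(-\frac{|x_i-y_i|}{\sqrt{2t}}\Big)\ge\exp\Big(-r\sqrt{\frac d{2t}}-\frac{r^2}{4t}\Big)\ .$$

When $r\le\sqrt{dt}$, this is at least $\exp(-r\sqrt{d/t})$. The proof of Theorem 5 is complete. □

### 7.3 Proof of Theorem 3(c)

The two runs agree on a reference input by sending a hash of a shared sample, an idea used by Braverman and Rao [2011].

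Let $R=\sqrt T/20$, so that $r\le R$. Define $R'$ by $R'^2=R^2+r^2+2rR\sqrt{10/d}$. The seed $U_0$ is a homogeneous Poisson process of points arriving in $\mathbb R^d$, normalized so that a ball of radius $R$ receives points at rate $1$. Each point carries an independent uniform label in $\{1,\dots,2^b\}$.

The first run selects the earliest point $y$ in $\mathrm B(\theta,R)$ and sends its label. The second run selects the earliest point $y'$ in $\mathrm B(\theta',R')$ with that label. Each run simulates a reference chain, driven by common Brownian seeds, whose input is its selected point. It couples its own chain to this reference chain by reflection.

Let $|\theta-\theta'|\le r$. There are three ways to fail.

First, $y$ may lie outside $\mathrm B(\theta',R')$. The point $y$ is uniform in $\mathrm B(\theta,R)$, so $\mathbb E\langle y-\theta,\theta'-\theta\rangle^2\le r^2R^2/d$. By Chebyshev's inequality, this failure has probability at most $1/10$.

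Second, an earlier point of $\mathrm B(\theta',R')$ may have the same label as $y$. Such a point lies outside $\mathrm B(\theta,R)$. The process there is independent of the arrival time and label of $y$, and this arrival time has mean $1$. Put $z=r\sqrt d/R=20v$. The expected number of such points is at most

$$2^{-b}(R'/R)^d\le2^{-b}\mathrm e^{z^2/2+\sqrt{10}\,z}\le2^{-b}\mathrm e^{400v^2+5}\le1/10\ .$$

Third, we may have $y=y'$, so that the reference chains coincide, while one of the runs differs from this common chain at step $k$. Since $|y-\theta|\le R$ and $|y-\theta'|\le2R$, Proposition 1 bounds this probability by $6R/\sqrt T=3/10$.

The three bounds add up to $1/2$. □
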